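\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S_\star}
\newcommand{\sH}{\mathsf H}
\newcommand{\R}{\mathbb R}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lc}{\lambda_{\mathrm c}}
\newcommand{\ls}{\lambda_{\mathrm s}}

\title{A Critical Balancing Weight and Power-Law Recovery\\ in Low-Tubal-Rank Tensor Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The balanced objective for low-tubal-rank tensor sensing is quartically flat when some Fourier slice of the target has rank below the factor width. The best known bound on the reconstruction error of gradient descent is then $O(1/t)$. We show that the actual rate is set by the weight $\lambda/8$ of the balancing term. Under a tubal restricted isometry condition with constant $\delta<1/3$, and from almost every initialization, the error is $t^{-\alpha+o(1)}$, where $\alpha$ lies between $\max\{1,(1-\delta)/\lambda\}$ and $\max\{1,(1+\delta)/\lambda\}$. A small weight therefore beats any prescribed power of $t$, although the objective always decays like $t^{-2}$. We determine the exact critical weight for each such sensing operator. For the identity operator it is the customary weight $1/8$.
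\end{abstract}

\section{Introduction}

The t-product \cite{KM} multiplies third-order tensors slice by slice in the Fourier domain. It allows a tensor $X_\star\in\R^{n_1\times n_2\times n_3}$ of low tubal rank to be recovered from linear measurements $\cM X_\star$ by optimizing over two factors of width $r$. We write t-products by juxtaposition and consider
\begin{equation}\label{eq:f}
f(U,V)=\frac12\|\cM(UV^*-X_\star)\|^2+\frac\lambda8\|U^*U-V^*V\|^2,\qquad\lambda>0 .
\end{equation}

Agyei-Kodie, Huang, Li and Liang \cite{AHLL} analyze the case $\lambda=1$. They prove that the landscape is benign under a restricted isometry condition, and that its local shape depends on the ranks $\rho_k$ of the Fourier slices of $X_\star$. If some $\rho_k<r$, there are directions normal to the solution set along which $f$ grows only quartically. This can happen when $r$ is the exact tubal rank.

Along the flat directions constructed in \cite{AHLL}, the product $UV^*$ remains equal to $X_\star$, and the quartic growth comes entirely from the balancing term. Slow motion in such a direction costs nothing in reconstruction accuracy. This suggests a question: \emph{does the flatness caused by a nonuniform multi-rank slow down the recovery of the tensor, or only the balancing of its factors?}

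\medskip
\noindent{\bf A motivating example.}
Take $n_1=n_2=r=1$, $n_3=2$, the identity operator, and a target with multi-rank $(1,0)$. Let $u,v$ be the factors at the second frequency, and put $e=uv$ and $\beta=u^2-v^2$. Gradient flow gives
\[
\dot e=-ge,\qquad \dot\beta=-\lambda g\beta,\qquad g=\sqrt{\beta^2+4e^2}.
\]
Unless $e$ or $\beta$ vanishes initially, $|e|$ is a positive multiple of $|\beta|^{1/\lambda}$. For $\lambda\ge1$ this gives $|e|\asymp1/t$. For $\lambda<1$ the imbalance dominates $g$, so $|\beta|\sim1/(\lambda t)$ and $|e|\asymp t^{-1/\lambda}$.

\medskip
The example relies on a conservation law. In general that law is lost, because the sensing operator couples columns and frequencies and the algorithm takes discrete steps. We prove that the transition nevertheless persists.

\subsection{Related work}

\noindent{\bf Rates for the balanced objective.}
The balancing term was used in \cite{Tu} to prove linear convergence in exactly parameterized matrix sensing. The results closest to ours are those of Chen, Zhang and Zhang \cite{CZZ} for matrices and Chen and Zhang \cite{CZ} for tensors. Both fix $\lambda=1$, prove a local $O(1/t)$ bound on the reconstruction error, and exhibit a trajectory with error $\Theta(1/t)$. That trajectory is exactly balanced, so it is the same for every $\lambda$. Our results show that such behavior has measure zero below the critical weight. The bounds in \cite{CZZ,CZ} are nonasymptotic and allow noise, but require an isometry constant that shrinks with the condition number of the target. Ours are asymptotic and noiseless, but they are two-sided, global, and hold for $\delta<1/3$. Sublinear bounds for symmetric factorizations appear in \cite{Zhuo,Liu}.

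\medskip
\noindent{\bf Imbalance and acceleration.}
The idea that imbalance speeds up convergence is known for unpenalized factorizations \cite{Min,XDD}. In particular, Xiong, Ding and Du \cite{XDD} obtain a linear rate for $\lambda=0$ from a small imbalanced initialization. There the imbalance stays bounded away from zero. Here it tends to zero, and the rate results from a competition between two vanishing quantities. Adaptive step sizes give another way to overcome quartic growth \cite{DDJ}. We keep the step size constant.

\medskip
\noindent{\bf Degenerate gradient dynamics.}
Describing slowly converging gradient flows through the leading homogeneous term of a reduced functional is an established method; see Choi and Hung \cite{CH} and their account of the work of Adams and Simon. Achour, Hryniewicz and Westdickenberg \cite{AHW} use a blow-up to show that gradient flow avoids certain degenerate saddles, assuming that the critical directions are isolated. We use both ideas, together with the classical invariant-cone method. Our setting has discrete time and nonisolated critical directions, and the reconstruction error can be invisible at the scale of the blow-up, so we prove the required statements directly.

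\subsection{Main contributions}

Suppose that $\rho_k<r$ for some $k$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item From almost every initialization, the reconstruction error is $t^{-\alpha+o(1)}$ with
\[
\max\Big\{1,\frac{1-\delta}{\lambda}\Big\}\le\alpha\le\max\Big\{1,\frac{1+\delta}{\lambda}\Big\}.
\]
The objective is of order $t^{-2}$ and the factor error is of order $t^{-1/2}$ for every $\lambda$.
\item We give a variational formula for a critical value $\lc\in[1-\delta,1+\delta]$. Below it, $\alpha>1$ almost everywhere. Above it, the error is of order $1/t$ on a nonempty open set of initializations.
\item Below $\lc$, the leading constants of the objective and of the factor error do not depend on the sensing operator or on the nonzero singular values of the target. The rescaled imbalance reveals the multi-rank.
\item For Gaussian sensing in an explicit range of dimensions, the choice $\lambda=1$ is on the slow side with high probability.
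\end{enumerate}
The case $n_3=1$ gives the same statements for overparameterized matrix sensing.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and defines the critical weight. Section~\ref{sec:main} first identifies the rescaled limit of the iterates and then derives the recovery rate. Section~\ref{sec:examples} treats the identity and Gaussian operators, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Notation and the t-product}

For a real tensor $A$, let $\hat A_k$ be the $k$-th frontal slice of its Fourier transform along the third mode. The slices of $AB$ and $A^*$ are $\hat A_k\hat B_k$ and $\hat A_k^H$, and
\[
\langle A,B\rangle=\frac1{n_3}\sum_k\operatorname{Re}\operatorname{tr}(\hat A_k^H\hat B_k).
\]
Norms are Euclidean for tensors and vectors, and are operator norms for linear maps. The tubal rank is the largest slice rank. The group $\mathsf O_{\mathrm t}(r)$ consists of the real $r\times r\times n_3$ tensors with unitary slices. All slice-wise constructions are made conjugate-symmetrically. A tensor is \emph{supported at $k$} if its slices vanish except at $k$ and at the conjugate frequency.

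\subsection{Low-tubal-rank tensor sensing}

Let $X_\star\ne0$ have multi-rank $(\rho_k)$, and let $\max_k\rho_k\le r\le\min\{n_1,n_2\}$. We assume throughout that
\[
\bar q:=\frac1{n_3}\sum_k(r-\rho_k)>0
\]
and that $\cM$, with values in $\R^m$, satisfies the $(2r,\delta)$-t-RIP with $\delta<1/3$:
\[
(1-\delta)\|Z\|^2\le\|\cM Z\|^2\le(1+\delta)\|Z\|^2\quad\text{for all $Z$ of tubal rank at most $2r$}.
\]
For a pair $W=(U,V)$, put
\[
Y(W)=UV^*,\quad E(W)=UV^*-X_\star,\quad B(W)=U^*U-V^*V,\quad G(W)=U^*U+V^*V .
\]
With $S=\cM^*\cM E$, we have
\begin{equation}\label{eq:basic}
\nabla_Uf=SV+\tfrac\lambda2UB,\qquad\nabla_Vf=S^*U-\tfrac\lambda2VB,\qquad\|G\|^2=\|B\|^2+4\|Y\|^2 .
\end{equation}
The last identity and t-RIP show that $f$ is coercive.

Fix any level $F>0$ and let $\Omega=\{f<F\}$. Let $L$ be the maximum of $\|\nabla^2f\|$ on $\{f\le F\}$, and fix $0<\eta<1/L$. We study
\[
W_{t+1}=W_t-\eta\nabla f(W_t),\qquad W_0\in\Omega,
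\]
and write $f_t,E_t,B_t$ for the values at $W_t$. By Taylor's theorem, the segment from $W_t$ to $W_{t+1}$ cannot reach the level $F$, and
\begin{equation}\label{eq:descent}
f_{t+1}\le f_t-\tfrac\eta2\|\nabla f(W_t)\|^2 .
\end{equation}
The iteration is a local diffeomorphism of $\Omega$ into itself and commutes with right multiplication by $\mathsf O_{\mathrm t}(r)$.

Take compact SVDs $L_k\Sigma_kR_k^H$ of the slices of $X_\star$. Let $U_\star,V_\star,\Xi,I_0$ have the slices
\[
[L_k\Sigma_k^{1/2},\,0],\qquad[R_k\Sigma_k^{1/2},\,0],\qquad L_kR_k^H,\qquad\operatorname{diag}(0_{\rho_k},I_{r-\rho_k}),
\]
respectively, and set
\[
W_\star=(U_\star,V_\star),\quad P_1=\Xi\Xi^*,\quad P_2=\Xi^*\Xi,\quad A_1=U_\star U_\star^*,\quad A_2=V_\star V_\star^* .
\]
The zero set of $f$ is the orbit $\cS=W_\star\mathsf O_{\mathrm t}(r)$. Indeed, $E=B=0$ gives $(UU^*)^2=X_\star X_\star^*$ and $(VV^*)^2=X_\star^*X_\star$, which determines the Gram tensor of the stacked factors.

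Let $\cA=\{Z:(I-P_1)Z(I-P_2)=0\}$, and let $\Pi_0$ be the orthogonal projector onto $(\cM\cA)^\perp$. Define a self-adjoint map $\sH$ on $\cA^\perp$ by
\[
\langle Y,\sH Y\rangle=\|\Pi_0\cM Y\|^2=\min_{Z\in\cA}\|\cM(Y+Z)\|^2 .
\]

\begin{definition}\label{def:weights}
Consider the unit tensors $Y\in\cA^\perp$ with $\operatorname{rank}\hat Y_k\le r-\rho_k$ for all $k$. The \emph{critical weight} $\lc$ is the minimum of $\langle Y,\sH Y\rangle$ over these tensors. We let $\ls$ be its maximum over those that are supported at one frequency and have rank one there.
\end{definition}

Tensors in $\cA$ have slice ranks at most $2\rho_k$, so t-RIP gives
\[
1-\delta\le\lc\le\ls\le1+\delta .
\]

\subsection{Product-space geometry}

Let $\cT=\{W_\star K:K^*=-K\}$ be the tangent space of $\cS$ at $W_\star$. It is orthogonal to the space of inactive directions
\[
\cF=\{(u,v):u=(I-P_1)uI_0,\ v=(I-P_2)vI_0\}.
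\]
Put $\cK=\cT\oplus\cF$. Write $f=\frac12\|R\|^2$ with $R=(\cM E,\frac{\sqrt\lambda}2B)$, and expand
\[
R(W_\star+\Delta)=J\Delta+\Gamma(\Delta,\Delta),
\]
where $J$ is linear and $\Gamma$ is symmetric bilinear. Note that $\|J\|^2\le L$. Let $\Pi$ be the orthogonal projector onto $(\ran J)^\perp$.

\begin{lemma}\label{lem:kernel}
We have $\ker J=\cK$, and $\Pi(y,K)=(\Pi_0y,I_0KI_0)$ for self-adjoint $K$. For $\tau\in\cT$ and $w\in\cF$,
\[
\Pi\Gamma(\tau+w,\tau+w)=\big(\Pi_0\cM Y(w),\tfrac{\sqrt\lambda}2B(w)\big),
\]
and this vanishes only if $w=0$.
\end{lemma}

\begin{proof}
The map $J_E\Delta=\Delta_UV_\star^*+U_\star\Delta_V^*$ has range $\cA$, on which $\cM$ is injective. Split the slices of $\Delta$ into blocks $U_{ij},V_{ij}$ in the singular bases, with index $1$ for the first $\rho_k$ coordinates. Then $J_E\Delta=0$ means that $U_{21}=V_{21}=0$, $U_{11}=\Sigma_k^{1/2}K$ and $V_{11}=-\Sigma_k^{1/2}K^H$ for some $K$. The derivative of $B$ also vanishes exactly when $U_{12}=V_{12}$ and $\Sigma_k(K+K^H)+(K+K^H)\Sigma_k=0$. The latter means $K^H=-K$. Hence $\ker J=\cK$.

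The derivative of $B$ takes values in $\{K=K^*:I_0KI_0=0\}$. The directions $(U_\star K,-V_\star K)$ with $K=K^*$ lie in $\ker J_E$ and produce all these values. This determines $\Pi$. Finally, $Y(\tau+w)-Y(w)\in\cA$ and $B(\tau+w)=B(w)$. The last claim follows from $\lc>0$ and \eqref{eq:basic}.
\end{proof}

On $\cK$, define
\[
\varphi(\nu)=\tfrac12\|\Pi\Gamma(\nu,\nu)\|^2,\qquad\Psi(\nu)=\varphi(\nu)-\tfrac14\|\nu\|^2 .
\]
Since $\Psi(\tau+w)=\Psi(w)-\frac14\|\tau\|^2$, all critical points of $\Psi$ lie in $\cF$. We call a critical point \emph{stable} if $\nabla^2\Psi\succeq0$ on $\cF$ at that point. By \eqref{eq:basic}, for $w\in\cF$ and $Y=Y(w)$,
\begin{equation}\label{eq:Psi}
\Psi(w)=\frac12\langle Y,(\sH-\lambda)Y\rangle+\frac\lambda8\Big\|G(w)-\frac{I_0}\lambda\Big\|^2-\frac{\bar q}{8\lambda}.
\end{equation}
The sign of the first term is responsible for the transition at $\lc$.

\section{Main Results}\label{sec:main}

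\subsection{Rescaled Limits of Gradient Descent}

We first show that, at the scale $t^{-1/2}$, gradient descent selects a stable critical point of $\Psi$.

\begin{theorem}\label{thm:profile}
For almost every $W_0\in\Omega$, there are $Q\in\mathsf O_{\mathrm t}(r)$ and a stable critical point $w$ of $\Psi$ such that
\[
\sqrt{\eta t}\,(W_tQ-W_\star)\longrightarrow w .
\]
\end{theorem}

We use two published results.
\begin{enumerate}[label=(\Alph*),leftmargin=2.2em]
\item Let $h$ be real analytic and let $(x_t)$ be bounded. Suppose that for some $c>0$ and all large $t$ we have $h(x_t)-h(x_{t+1})\ge c\|\nabla h(x_t)\|\|x_{t+1}-x_t\|$, and that $h(x_{t+1})=h(x_t)$ implies $x_{t+1}=x_t$. Then $x_t$ converges \cite{AMA}.
\item For a $C^1$ map of a manifold into itself with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite{Lee}.
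\end{enumerate}

\subsubsection{Convergence and rescaling}

The landscape argument in the next lemma adapts the projected-gradient argument of Ha, Liu and Barber \cite{HLB}. We include it to cover all weights and widths.

\begin{lemma}\label{lem:global}
For almost every $W_0\in\Omega$, the iterates converge to a point of $\cS$.
\end{lemma}

\begin{proof}
By \eqref{eq:descent}, (A) and (B), almost every trajectory converges to a critical point $W$ with $\nabla^2f(W)\succeq0$. At this point,
\[
0=U^*\nabla_Uf-(\nabla_Vf)^*V=\tfrac\lambda2\big[(U^*U)^2-(V^*V)^2\big].
\]
Hence $B=0$, $SV=0$ and $S^*U=0$.

Let $X=UV^*$ and suppose that $\hat S_k\ne0$. Take leading left and right singular vectors $x,y$ of $\hat S_k$. Take a unit eigenvector $c$ of $\hat U_k^H\hat U_k$ for its smallest eigenvalue, which is $\sigma_r(\hat X_k)$. The direction $(-xc^H,yc^H)$, supported at $k$, does not change $B$ to first order. By t-RIP, the Hessian in this direction is at most a positive multiple of $(1+\delta)\sigma_r(\hat X_k)-\sigma_1(\hat S_k)$. This number is therefore nonnegative.

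It follows that, for every $k$, $\hat X_k$ is a best approximation of $\hat X_k-\hat S_k/(1+\delta)$ of rank at most $r$. Comparing with $X_\star$ gives $2\langle S,E\rangle\le(1+\delta)\|E\|^2$. Since $\langle S,E\rangle\ge(1-\delta)\|E\|^2$ and $\delta<1/3$, we get $E=0$.
\end{proof}

\begin{lemma}\label{lem:loj}
There are $c,C>0$ such that, whenever $f_T\le c$, the iterates converge to some $W_\infty\in\cS$ and
\[
f_t^{-1/2}\ge f_T^{-1/2}+c(t-T),\qquad\|W_t-W_\infty\|\le Cf_t^{1/4}\qquad(t\ge T),
\]
with the convention $0^{-1/2}=\infty$.
\end{lemma}

\begin{proof}
If $f(W)$ is small, then $W$ is close to $\cS$. After a rotation, the nearest point is $W_\star$, so $\Delta=W-W_\star=\xi+w$ with $\xi\in\cK^\perp$ and $w\in\cF$. Lemma~\ref{lem:kernel} gives $\|J\xi+\Gamma(w,w)\|\gtrsim\|\xi\|+\|w\|^2$. The remaining terms of $R$ are $O(\|\Delta\|\|\xi\|)$, so $\|R\|\gtrsim\|\xi\|+\|w\|^2$. For small $\Delta$, therefore,
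\[
\langle\nabla f,2\xi+w\rangle=\langle R,2R+2\Gamma(\Delta,\xi)\rangle\ge\|R\|^2 .
\]
As $\|2\xi+w\|\lesssim\|R\|^{1/2}$, we obtain $\|\nabla f\|\gtrsim f^{3/4}$. With \eqref{eq:descent}, this gives $f_t-f_{t+1}\gtrsim f_t^{3/2}$ and $\|W_{t+1}-W_t\|\lesssim f_t^{1/4}-f_{t+1}^{1/4}$. Both claims follow by summation.
\end{proof}

Call a trajectory \emph{aligned} if it converges to $W_\star$. For such a trajectory, put $\Delta_t=W_t-W_\star$ and $R_t=R(W_t)$.

\begin{lemma}\label{lem:limit}
Every aligned trajectory has a \emph{profile}: a critical point $w$ of $\Psi$ such that
\[
\sqrt{\eta t}\,\Delta_t\to w,\qquad\eta tR_t\to\Pi\Gamma(w,w).
\]
Moreover, $tE_t$ converges, and its limit is zero if and only if $Y(w)=0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:loj} gives $\Delta_t=O(t^{-1/2})$ and $R_t=O(t^{-1})$. Thus $J\Delta_t=O(t^{-1})$, and the $\cK^\perp$-component of $\Delta_t$ is $O(t^{-1})$. Also
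\[
R_{t+1}=(I-\eta JJ^*)R_t+O(t^{-3/2}).
\]
Hence $p_t=\|(I-\Pi)R_t\|$ satisfies
\begin{equation}\label{eq:p}
p_{t+1}\le\theta p_t+Ct^{-3/2}
\end{equation}
for some $\theta<1$, and so $p_t=O(t^{-3/2})$.

Let $w_t$ be the $\cK$-component of $\sqrt{\eta t}\,\Delta_t$. Then $\eta t\,\Pi R_t=\Pi\Gamma(w_t,w_t)+O(t^{-1/2})$. For $d\in\cK$ we have $\langle\nabla f(W_t),d\rangle=2\langle R_t,\Gamma(\Delta_t,d)\rangle$. Together with $\sqrt{1+1/t}=1+1/(2t)+O(t^{-2})$, this gives
\[
w_{t+1}=w_t-\frac1t\Big(\nabla\Psi(w_t)+O(t^{-1/2}+tp_t)\Big).
\]
Since $w_t$ and $tp_t$ are bounded, Taylor's theorem yields
\begin{equation}\label{eq:Psidescent}
\Psi(w_{t+1})\le\Psi(w_t)-\frac1{2t}\|\nabla\Psi(w_t)\|^2+C(t^{-2}+tp_t^2).
\end{equation}
Consider the sequence $(w_t,t^{-1/2})$ and the polynomial $h(w,\tau)=\Psi(w)+C'\tau^2$, with $C'$ large. Put $g_t=\|\nabla\Psi(w_t)\|+t^{-1/2}$. At each step, $h$ decreases by at least a constant times $g_t^2/t$, its gradient is $O(g_t)$, and the step length is $O(g_t/t)$. By (A), $w_t$ converges. Its limit is critical because $\sum_t g_t^2/t<\infty$.

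Finally, the $\cA^\perp$-component of $\eta tE_t$ is $\eta t(I-P_1)U_tV_t^*(I-P_2)$, which tends to $Y(w)$. We also have $t(I-\Pi_0)\cM E_t\to0$. Since $\cM$ is injective on $\cA$, these two limits prove the last claim.
\end{proof}

\subsubsection{A two-time-scale dichotomy}

The next lemma will be applied both to differences of trajectories and to the reconstruction error.

\begin{lemma}\label{lem:cone}
Let $\Lambda$ be a diagonalizable linear map with real eigenvalues, none of them in $[\gamma_0,\gamma]$, where $0<\gamma_0<\gamma$. Write $\nu^>$ for the spectral component of $\nu$ belonging to the eigenvalues above $\gamma$. Given $0\le\theta<1$ and $C_0>0$, there are $\varepsilon_0,T_0,C_1>0$ with the following property. Let $T\ge T_0$, $h\ge0$ and $h_t=h(T/t)^\gamma$. Suppose that numbers $a_t\ge0$ and vectors $\nu_t$ satisfy, for $t\ge T$,
\begin{align*}
a_{t+1}&\le\theta a_t+\varepsilon_0\|\nu_t\|+h_t,\\
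\|t(\nu_{t+1}-\nu_t)+\Lambda\nu_t\|&\le C_0a_t+\varepsilon_0\|\nu_t\|+h_t .
\end{align*}
Then either $t^{\gamma_0}\|\nu_t\|\to\infty$, or
\[
a_t+\|\nu_t\|\le C_1(T/t)^\gamma\big(a_T+\|\nu_T^>\|+h\big)\qquad\text{for all }t\ge T .
\]
\end{lemma}

\begin{proof}
After a change of inner product, $\Lambda$ is self-adjoint. Choose $\kappa>0$ such that $[\gamma_0-2\kappa,\gamma+2\kappa]$ contains no eigenvalue. Choose $K$ large, and then $\varepsilon_0$ small, so that
\[
C_0/K+2\varepsilon_0+K^{-2}\le\kappa,\qquad\theta+2K\varepsilon_0+K^{-1}\le(1+\theta)/2 .
\]
Put $\ell_t=\|\nu_t-\nu_t^>\|$, $m_t=\max\{Ka_t,\|\nu_t^>\|,K^2h_t\}$ and $M_t=\max\{\ell_t,m_t\}$. For $T_0$ large, the hypotheses give
\[
Ka_{t+1}\le\frac{1+\theta}2M_t,\quad\|\nu_{t+1}^>\|\le\Big(1-\frac{\gamma+\kappa}t\Big)M_t,\quad\ell_{t+1}\ge\Big(1-\frac{\gamma_0-2\kappa}t\Big)\ell_t-\frac\kappa tM_t .
\]
In particular, $m_{t+1}\le(t/(t+1))^\gamma M_t$.

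If $\ell_t>m_t$ at some time, then $\ell_{t+1}\ge(1-(\gamma_0-\kappa)/t)\ell_t>m_{t+1}$. The inequality therefore persists, and $\ell_t\gtrsim t^{-\gamma_0+\kappa}$. Otherwise $M_t=m_t\le(T/t)^\gamma m_T$ for all $t\ge T$.
\end{proof}

Fix a critical point $w$ of $\Psi$. Let $\Omega(w,\varepsilon,T)$ be the set of initial points of aligned trajectories that satisfy
\[
\|\sqrt{\eta t}\,\Delta_t-w\|+\|\eta tR_t-\Pi\Gamma(w,w)\|\le\varepsilon\qquad(t\ge T).
\]
Given $\varepsilon$, there is a neighborhood of $w$ such that every aligned trajectory with profile in it starts in $\Omega(w,\varepsilon,T)$ for all large $T$. In what follows, $\varepsilon$ is sufficiently small and $T$ is sufficiently large in terms of $\varepsilon$. Constants may depend on the problem data, on $w$ and on the chosen exponents, but not on $\varepsilon$, $T$ or the trajectories.

For two trajectories $W_t,W_t'$ from $\Omega(w,\varepsilon,T)$, write $W_t-W_t'=\xi_t+\nu_t\in\cK^\perp\oplus\cK$, and set
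\[
s_t=(\eta t)^{-1/2},\qquad y_t=s_t^{-1}J\xi_t+2(I-\Pi)\Gamma(w,\nu_t),\qquad N_t=\|y_t\|+\|\nu_t\| .
\]
The pair $(y_t,\nu_t)\in\ran J\times\cK$ is an invertible linear function of $W_t-W_t'$, and $N_t\asymp s_t^{-1}\|\xi_t\|+\|\nu_t\|$.

\begin{lemma}\label{lem:diff}
Let $\Lambda=\nabla^2\varphi(w)$ have no eigenvalue in $[\gamma_0,\gamma]\subset(0,1/2)$. Then, for $t\ge T$,
\begin{align}
R_t-R_t'&=s_t\big[y_t+2\Pi\Gamma(w,\nu_t)+O(\varepsilon N_t)\big],\label{eq:dR}\\
N_t&\le C(T/t)^\gamma\big(\|y_T\|+\|\nu_T^>\|\big).\label{eq:N}
\end{align}
\end{lemma}

\begin{proof}
Let $D=W_t-W_t'$, and let bars denote averages over the two trajectories. Since $R$ is quadratic, $R_t-R_t'=JD+2\Gamma(\bar\Delta,D)$, which gives \eqref{eq:dR}. For the same reason,
\[
\langle\nabla f(W_t)-\nabla f(W_t'),d\rangle=\langle R_t-R_t',Jd+2\Gamma(\bar\Delta,d)\rangle+2\langle\bar R,\Gamma(D,d)\rangle .
\]
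For $\nu,d\in\cK$, we have
\[
\langle\Lambda\nu,d\rangle=4\langle\Pi\Gamma(w,\nu),\Gamma(w,d)\rangle+2\langle\Pi\Gamma(w,w),\Gamma(\nu,d)\rangle .
\]
Testing first with $d\in\cK^\perp$ and then with $d\in\cK$ therefore gives
\begin{align*}
\xi_{t+1}&=\xi_t-\eta s_t\big[J^*y_t+O(\varepsilon N_t)\big],\\
\nu_{t+1}&=\nu_t-t^{-1}\big[\Lambda\nu_t+O(\|y_t\|+\varepsilon N_t)\big].
\end{align*}
Consequently $y_{t+1}=(I-\eta JJ^*)y_t+O(\varepsilon N_t)$, and $I-\eta JJ^*$ is a strict contraction on $\ran J$. Apply Lemma~\ref{lem:cone} with $a_t=\|y_t\|$ and $h=0$. Its first alternative is impossible because $\nu_t=O(t^{-1/2})$.
\end{proof}

\subsubsection{Proof of the rescaled limit theorem}

Let $n$ be the dimension of the factor space and let $p=\dim\cT$. Call a set \emph{thin} if it is covered by countably many Lipschitz images of subsets of $\R^{n-p-1}$. Preimages in $\Omega$ of thin sets under the iteration are thin, since the iteration is a local diffeomorphism.

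Choose finitely many smooth maps $Q_i$ from balls in $\R^p$ to $\mathsf O_{\mathrm t}(r)$ such that the points $W_\star Q_i(x)$ cover $\cS$. Every trajectory converging to a point of $\cS$ is an aligned trajectory multiplied by some $Q_i(x)$. If $\mathcal N$ is thin, then $\{WQ_i(x):W\in\mathcal N\}$, taken over all $i$ and $x$, has Hausdorff dimension at most $n-1$. Thus we may discard any thin set of aligned initial points when proving an almost-everywhere statement.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
By Lemmas~\ref{lem:global} and~\ref{lem:limit}, it suffices to show that the aligned initial points with unstable profile form a thin set.

Let $w$ be an unstable critical point. The map $\Lambda=\nabla^2\Psi(w)+\frac12I$ vanishes on $\cT$ and has an eigenvalue below $1/2$ on $\cF$. Choose $[\gamma_0,\gamma]\subset(0,1/2)$ above all eigenvalues that are smaller than $1/2$. The linear map $W_T-W_T'\mapsto(y_T,\nu_T^>)$ has rank at most $n-p-1$. By \eqref{eq:N} at $t=T$, it is injective with Lipschitz inverse on the set of $T$-th iterates from $\Omega(w,\varepsilon,T)$. Hence $\Omega(w,\varepsilon,T)$ is thin.

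Taking the union over large $T$, we find a neighborhood of $w$ such that the initial points with profile in it form a thin set. Countably many such neighborhoods cover the unstable critical points.
\end{proof}

\subsection{Weight-Dependent Recovery Rates}

Theorem~\ref{thm:profile} resolves the reconstruction error only down to order $1/t$. Our main result determines its decay exponent in every case.

\begin{theorem}\label{thm:main}
Statements (i)--(iii) hold for almost every $W_0\in\Omega$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The limit $\alpha=-\lim_{t\to\infty}\log\|E_t\|/\log t$ exists, and
\[
\max\{1,\lc/\lambda\}\le\alpha\le\max\{1,\ls/\lambda\}.
\]
Both $t^2f_t$ and $t\dist(W_t,\cS)^2$ have finite positive limits.
\item If $\lambda<\lc$, then $\alpha>1$ and
\[
(\eta t)^2f_t\to\frac{\bar q}{8\lambda},\qquad\eta t\dist(W_t,\cS)^2\to\frac{\bar q}\lambda .
\]
Moreover, $\lambda\eta tB_t$ converges. The $k$-th slice of its limit has exactly $r-\rho_k$ nonzero eigenvalues, each equal to $1$ or $-1$.
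\item If $\lambda>\ls$, then $tE_t$ converges to a nonzero tensor.
\end{enumerate}
The threshold in (ii) is sharp:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,start=4]
\item If $\lambda>\lc$, then $tE_t$ converges to a nonzero tensor for all $W_0$ in a nonempty open subset of $\Omega$.
\end{enumerate}
\end{theorem}

We first classify the stable profiles. We then derive an exact linear recursion for the error, and show that almost every trajectory excites its slowest decaying mode.

\subsubsection{Stable profiles}

For $w=(u,v)\in\cF$, define $\pi:\cF\to\cA^\perp$ by $\pi d=d_Uv^*+ud_V^*$. Then
\[
\pi^*Z=(Zv,Z^*u),\qquad\pi\pi^*Z=uu^*Z+Zvv^* .
\]

\begin{lemma}\label{lem:stable}
Let $w=(u,v)$ be a stable critical point of $\Psi$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $Y(w)\ne0$, then $\lambda\ge\lc$.
\item If $Y(w)=0$, then $\lambda u^*u$ and $\lambda v^*v$ are orthogonal projectors with sum $I_0$. The map $\pi\pi^*\sH$ is diagonalizable with nonnegative eigenvalues, and its smallest positive eigenvalue $\alpha(w)$ satisfies
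\[
\max\{1,\lc/\lambda\}\le\alpha(w)\le\ls/\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y,B,G$ for the values at $w$.

(i) Put $D=G-I_0/\lambda$. For self-adjoint $K=I_0KI_0$, the curve $(ue^{\tau K},ve^{-\tau K})$ stays in $\cF$ and preserves $Y$. At $\tau=0$,
\[
G'=KB+BK,\qquad G''=K^2G+2KGK+GK^2 .
\]
By \eqref{eq:Psi}, criticality gives $DB+BD=0$. In the inactive block of each slice, $D$ therefore preserves $\ran B$ and $\ker B$.

On $\ran B$ we have $D=-B^{-1}DB$. So $D$ has trace zero there, and the trace of $DG$ there equals that of $D^2$, which is nonnegative. Next, let $c\in\ker B$ be a unit eigenvector of $G$ with eigenvalue $g$, and take $K=cc^H$. Then $G'=0$, and stability gives $g(g-1/\lambda)\ge0$. Adding all contributions yields $\langle D,G\rangle\ge0$.

The radial derivative of \eqref{eq:Psi} is
\[
0=2\langle Y,(\sH-\lambda)Y\rangle+\tfrac\lambda2\langle D,G\rangle .
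\]
Hence $\lc\|Y\|^2\le\langle Y,\sH Y\rangle\le\lambda\|Y\|^2$.

(ii) When $uv^*=0$, criticality reads $\lambda uu^*u=u$ and $\lambda vv^*v=v$. Thus $\lambda u^*u$ and $\lambda v^*v$ are projectors with orthogonal ranges. Suppose that their $k$-th slices both annihilate an inactive unit vector $c$. Since $r\le n_1$, there is a unit vector $x$ orthogonal to the ranges of the $k$-th slices of $P_1$ and $u$. Along $\tau(xc^H,0)$, supported at $k$, the change in $\Psi$ is a positive multiple of $\lambda\tau^4/8-\tau^2/4$. This contradicts stability, so the projectors sum to $I_0$.

Tensors in $\ran\pi$ have slice ranks at most $r-\rho_k$, and the positive eigenvalues of $\pi\pi^*$ lie in $\{1/\lambda,2/\lambda\}$. Hence $\pi^*\sH\pi\succeq\lc/\lambda$ on $\ran\pi^*$. The map $\pi\pi^*\sH$ takes values in $\ran\pi$, and its restriction to $\ran\pi$ is similar to this positive definite map. It is therefore diagonalizable, and
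\[
\alpha(w)=\min_{0\ne d\in\ran\pi^*}\frac{\langle\pi d,\sH\pi d\rangle}{\|d\|^2}\ge\frac{\lc}\lambda .
\]
For $d=\pi^*Z$, the derivative of $B$ along $d$ vanishes, and $\langle B,B(d)\rangle=-\|d\|^2/\lambda$. It follows that
\[
\langle d,\nabla^2\Psi(w)d\rangle=\langle\pi d,\sH\pi d\rangle-\|d\|^2 ,
\]
so stability gives $\alpha(w)\ge1$.

For the upper bound, take $k$ with $\rho_k<r$. By symmetry, assume $\hat u_k\ne0$. Choose a nonzero $x\in\ran\hat u_k$, and a nonzero $y$ orthogonal to the ranges of the $k$-th slices of $P_2$ and $v$. These ranges have total dimension less than $r\le n_2$. The tensor $Z=xy^H$, supported at $k$, satisfies $\pi\pi^*Z=Z/\lambda$. The choice $d=\pi^*Z$ gives $\alpha(w)\le\ls/\lambda$.
\end{proof}

\subsubsection{An exact error recursion}

The balancing gradient does not change $UV^*$ to first order, but a discrete step adds the term $-\frac14\eta^2\lambda^2UB^2V^*$. Bounding this term by a fixed power of $t$ would cap the exponent that we can prove. We avoid this by adding a second variable. Define
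\[
b(W)=P_1U-\Xi V,\quad z(W)=(E(W),b(W)),\quad U_\perp=(I-P_1)U,\quad V_\perp=(I-P_2)V .
\]
In the ring of real polynomials in the entries of $W$, let $\mathfrak n$ be the ideal generated by the entries of $z(W)$. Let $\mathfrak m$ be the ideal generated by the entries of $U_\perp$ and $V_\perp$.

\begin{lemma}\label{lem:recursion}
We have $z(W-\eta\nabla f(W))=\mathsf A(W)z(W)$. Here $\mathsf A(W)$ is the linear map $(E,b)\mapsto(E^+,b^+)$ defined, for $P_1b=b$ and $S=\cM^*\cM E$, by
\begin{align*}
E^+&=E-\eta\big[(A_1+U_\perp U_\perp^*)S+S(A_2+V_\perp V_\perp^*)\big]+\mathsf C(W)(E,b),\\
b^+&=b-\tfrac{\eta\lambda}2\big(2A_1b+bG(W)\big)-\eta\lambda(\Xi E^*U-P_1EV)-\eta(P_1SV-\Xi S^*U),
\end{align*}
and $\mathsf C$ is a matrix with entries in $\mathfrak n+\mathfrak m^3$.
\end{lemma}

\begin{proof}
The formula for $b^+$ follows from \eqref{eq:basic} and
\[
(P_1U+\Xi V)B-bG=2(\Xi VU^*U-P_1UV^*V)=2A_1b+2(\Xi E^*U-P_1EV).
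\]
For the error, \eqref{eq:basic} gives
\[
E^+=E-\eta(UU^*S+SVV^*)+\eta^2\nabla_Uf(\nabla_Vf)^* .
\]
Modulo $\mathfrak n$, we have $P_1UU^*\equiv\Xi VU^*\equiv A_1$, and likewise $P_2VV^*\equiv A_2$. Hence
\[
UU^*\equiv A_1+U_\perp U_\perp^*,\qquad VV^*\equiv A_2+V_\perp V_\perp^*,\qquad U_\perp V_\perp^*\equiv0 .
\]
Since $A_1U-X_\star V=A_1b$ and $X_\star^*U-A_2V=X_\star^*b$, it follows that
\[
\nabla_Uf\equiv\tfrac\lambda2U_\perp U_\perp^*U_\perp,\qquad\nabla_Vf\equiv\tfrac\lambda2V_\perp V_\perp^*V_\perp .
\]
The product of the first cubic term with the adjoint of the second contains the factor $U_\perp V_\perp^*$. Thus $\nabla_Uf(\nabla_Vf)^*$ has entries in $(\mathfrak n+\mathfrak m^3)\mathfrak n$. Replacing $UU^*$ and $VV^*$ by the expressions above changes $E^+$ by terms in $\mathfrak n^2$. Together these terms have the form $\mathsf C(W)z(W)$.
\end{proof}

For a pair $\zeta=(E,b)$, introduce the coordinates
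\[
\chi=(I-\Pi_0)\cM E,\qquad\upsilon=(I-P_1)E(I-P_2),\qquad a=\|\chi\|+\varepsilon\|b\| .
\]
Since $\cM$ is injective on $\cA$, we have $\|E\|\asymp\|\chi\|+\|\upsilon\|$.

\begin{lemma}\label{lem:error}
Let $w$ be a stable critical point with $Y(w)=0$. Every aligned trajectory with profile $w$ satisfies $tz(W_t)\to0$. Furthermore, consider any trajectory from $\Omega(w,\varepsilon,T)$ with $t\|z(W_t)\|\le\varepsilon$ for $t\ge T$, and any sequence
\[
\zeta_{t+1}=\mathsf A(W_t)\zeta_t+(\phi_t,\psi_t).
\]
With $g_t=t\|\phi_t\|+\|\psi_t\|$ and a constant $\theta<1$, its coordinates satisfy, for $t\ge T$,
\begin{align*}
a_{t+1}&\le\theta a_t+C\varepsilon\|\upsilon_t\|+Cg_t,\\
\|t(\upsilon_{t+1}-\upsilon_t)+\pi\pi^*\sH\upsilon_t\|&\le Ca_t+C\varepsilon\|\upsilon_t\|+Cg_t .
\end{align*}
\end{lemma}

\begin{proof}
Let $\sigma_-$ and $\sigma_+$ be the smallest and largest positive singular values among the slices of $X_\star$. Scaling a leading column of $U_\star$ and that of $V_\star$ in opposite directions has curvature $2\lambda\sigma_+$, so $2\lambda\sigma_+\le L$. On $\{P_1b=b\}$, the self-adjoint map $b\mapsto\frac{\eta\lambda}2(2A_1b+bG(W_\star))$ has spectrum in $[\eta\lambda\sigma_-,2\eta\lambda\sigma_+]\subset(0,1)$. Thus, for $W$ near $W_\star$,
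\begin{equation}\label{eq:b}
\|b^+\|\le\theta_1\|b\|+C\|E\|,\qquad\theta_1<1 .
\end{equation}
If the profile is $w$, then $tE_t\to0$ by Lemma~\ref{lem:limit}, and \eqref{eq:b} proves the first claim.

For the second claim, let $\mathsf LS=A_1S+SA_2$, so that $\mathsf L=J_EJ_E^*$. The hypotheses give $\|\mathsf C(W_t)\|\le C\varepsilon/t$, and hence
\[
E^+=E-\eta\mathsf LS-t^{-1}(uu^*S+Svv^*)+O(\varepsilon\|\zeta\|/t).
\]
Write $S=\cM^*\chi+\cM^*\Pi_0\cM\upsilon$. The second term lies in $\cA^\perp=\ker\mathsf L$ and equals $\sH\upsilon$. Therefore
\begin{align*}
\chi^+&=(I-\eta\cM\mathsf L\cM^*)\chi+O(\|\zeta\|/t),\\
\upsilon^+&=\upsilon-t^{-1}\big[\pi\pi^*\sH\upsilon+O(\|\chi\|+\varepsilon\|\zeta\|)\big].
\end{align*}
The map $\cM\mathsf L\cM^*$ is positive definite on $\cM\cA$ and has norm at most $\|J\|^2\le L$. So $I-\eta\cM\mathsf L\cM^*$ is a strict contraction there. For $t\ge\varepsilon^{-2}$ we have
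\[
\varepsilon\|\zeta\|\le C(a+\varepsilon\|\upsilon\|),\qquad\|\zeta\|/t\le C\varepsilon(a+\|\upsilon\|).
\]
Combining these estimates with $\varepsilon$ times \eqref{eq:b}, and adding the forcing, proves both inequalities.
\end{proof}

The next lemma shows that decay faster than $t^{-\alpha(w)}$ is exceptional.

\begin{lemma}\label{lem:fast}
Fix $\gamma'>1$. Consider the aligned trajectories with $z(W_t)=o(t^{-\gamma'})$ whose profile $w$ is stable and satisfies $Y(w)=0$ and $\alpha(w)<\gamma'$. Their initial points form a thin set.
\end{lemma}

\begin{proof}
Fix such a $w$. By the covering argument in the proof of Theorem~\ref{thm:profile}, it suffices to treat the trajectories from $\Omega(w,\varepsilon,T)$ that satisfy $\|z(W_t)\|\le t^{-\gamma'}$ for $t\ge T$. We may assume $T^{1-\gamma'}\le\varepsilon$. Take two of them, and use the notation $y_t,\nu_t,N_t$ of Lemma~\ref{lem:diff}.

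Choose $\alpha(w)<\gamma_0<\gamma<\gamma'$ so that $\pi\pi^*\sH$ has no eigenvalue in $[\gamma_0,\gamma]$, and put $\kappa=\min\{\gamma'-\gamma,1/4\}$. By stability, $\nabla^2\varphi(w)\succeq1/2$ on $\cF$, and it vanishes on $\cT$. Lemma~\ref{lem:diff}, with the interval $[1/8,1/2-\kappa]$, gives
\begin{equation}\label{eq:NF}
N_t\le C(T/t)^{1/2-\kappa}\big(\|y_T\|+\|\nu_T^{\cF}\|\big),
\end{equation}
where $\nu^{\cF}$ is the $\cF$-component of $\nu$.

The difference $\zeta_t=z(W_t)-z(W_t')$ satisfies the recursion in Lemma~\ref{lem:error} with
\[
(\phi_t,\psi_t)=\big(\mathsf A(W_t)-\mathsf A(W_t')\big)z(W_t').
\]
The derivative of $z$ at $W_\star$ vanishes on $\cK$. Hence the values at $W_t$ and $W_t'$ of any fixed polynomial in $\mathfrak n+\mathfrak m^2$ differ by $O(t^{-1/2}N_t)$. The coefficients in the formula for $E^+$ are constants plus such polynomials. Those in the formula for $b^+$ differ by $O(N_t)$. By \eqref{eq:NF},
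\[
g_t\le Ct^{1/2-\gamma'}N_t\le CT^{1/2-\gamma'}N_T(T/t)^\gamma\le C\varepsilon s_TN_T(T/t)^\gamma .
\]
Apply Lemma~\ref{lem:cone} to the coordinates of $\zeta_t$, with $\Lambda=\pi\pi^*\sH$. Its first alternative is excluded by $\zeta_t=O(t^{-\gamma'})$. At $t=T$, the second gives
\[
\|\upsilon_T\|\le C\big(a_T+\|\upsilon_T^>\|+\varepsilon s_TN_T\big).
\]
By \eqref{eq:dR} and $\|\zeta_T\|\le Cs_TN_T$, we have $a_T\le Cs_T(\|y_T\|+\varepsilon N_T)$. Also $\upsilon_T$ is the difference of the two values of $U_\perp V_\perp^*$, so $\upsilon_T=s_T[\pi\nu_T^{\cF}+O(\varepsilon N_T)]$. Consequently,
\begin{equation}\label{eq:slow}
\|\pi\nu_T^{\cF}\|\le C\big(\|y_T\|+\|(\pi\nu_T^{\cF})^>\|+\varepsilon N_T\big).
\end{equation}

Choose a unit vector $e\in\cF$ such that $\pi e$ is an eigenvector of $\pi\pi^*\sH$ for $\alpha(w)$. Then $\pi e\ne0$ and $(\pi e)^>=0$. Write $\nu_T^{\cF}=ce+\tilde\nu$ with $\tilde\nu\perp e$. By \eqref{eq:slow},
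\[
|c|\le C(\|y_T\|+\|\tilde\nu\|+\varepsilon N_T).
\]
Insert this in \eqref{eq:NF} at $t=T$ and absorb the term $\varepsilon N_T$. We obtain $N_T\le C(\|y_T\|+\|\tilde\nu\|)$. The linear map $W_T-W_T'\mapsto(y_T,\tilde\nu)$ has rank $n-p-1$. The $T$-th iterates therefore form a thin set, and so do the initial points.
\end{proof}

\subsubsection{Proof of the recovery theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All assertions are invariant under $\mathsf O_{\mathrm t}(r)$. For (i)--(iii), we may thus consider an aligned trajectory with stable profile $w$ that avoids the thin sets of Lemma~\ref{lem:fast} for all rational $\gamma'$.

(i) If $Y(w)\ne0$, then $\alpha=1$ by Lemma~\ref{lem:limit}, and $\lambda\ge\lc$ by Lemma~\ref{lem:stable}. The stated bounds follow.

Suppose that $Y(w)=0$. By Lemma~\ref{lem:error}, we may apply Lemma~\ref{lem:cone} to the coordinates of $z(W_t)$, with $\Lambda=\pi\pi^*\sH$ and $h=0$. First take $0<\gamma_0<\gamma<\alpha(w)$ with $\gamma_0<1$. The first alternative is impossible because $tE_t\to0$. Thus $E_t=O(t^{-\gamma})$ for every $\gamma<\alpha(w)$.

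Next take $\alpha(w)<\gamma_0<\gamma$, below any larger eigenvalue. The second alternative would give $z(W_t)=o(t^{-\gamma'})$ for a rational $\gamma'\in(\alpha(w),\gamma)$, which we have excluded. Hence $t^{\gamma_0}\|E_t\|\to\infty$. Since $\gamma_0$ can be arbitrarily close to $\alpha(w)$, the limit $\alpha$ exists and equals $\alpha(w)$. Lemma~\ref{lem:stable} gives the bounds.

In both cases $w\ne0$, so $(\eta t)^2f_t\to\varphi(w)>0$. The squared distance to $\cS$ lies between $\|U_\perp\|^2+\|V_\perp\|^2$ and $\|\Delta_t\|^2$. Therefore $\eta t\dist(W_t,\cS)^2\to\|w\|^2$.

(ii) If $\lambda<\lc$, Lemma~\ref{lem:stable} gives $Y(w)=0$, $\lambda G(w)=I_0$ and $(\lambda B(w))^2=I_0$. Hence $\|w\|^2=\bar q/\lambda$ and $\varphi(w)=\bar q/(8\lambda)$. Lemmas~\ref{lem:kernel} and~\ref{lem:limit} give $\eta tB_t\to B(w)$.

(iii) If $Y(w)=0$, then $1\le\ls/\lambda$ by Lemma~\ref{lem:stable}. So $\lambda>\ls$ forces $Y(w)\ne0$, and Lemma~\ref{lem:limit} applies.

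(iv) Take a minimizer in the definition of $\lc$, and scale it to a nonzero tensor $Y_0$ whose slices have singular values at most $1/(2\lambda)$. Write its $k$-th slice as $\sum_{j\le r-\rho_k}\sigma_jx_jy_j^H$, where the orthonormal systems $(x_j)$ and $(y_j)$ are orthogonal to $L_k$ and $R_k$, respectively. Factor $\sigma_j=c_jc_j'$ with $c_j^2+c_j'^2=1/\lambda$. The inactive columns $c_jx_j$ and $c_j'y_j$ define $w^\circ\in\cF$ with $Y(w^\circ)=Y_0$ and $G(w^\circ)=I_0/\lambda$. By \eqref{eq:Psi},
\[
\Psi(w^\circ)<-\bar q/(8\lambda).
\]

Let $T$ be large. Start anywhere in the open ball of radius $s_T^2$ around $W_\star+s_Tw^\circ$, and label the starting time $T$. This relabeling does not affect the limits. Since $f_T=O(T^{-2})$, Lemma~\ref{lem:loj} gives $f_t\le Ct^{-2}$ and $\|W_t-W_\infty\|\le Ct^{-1/2}$ for $t\ge T$, with $C$ independent of $T$.

In particular $\|W_\infty-W_\star\|=O(s_T)$. A smooth local section of the orbit map lets us align the trajectory by some $Q=I+O(s_T)$. Then
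\[
\Delta_T=W_\star(Q-I)+s_Tw^\circ+O(s_T^2).
\]
The first term is orthogonal to $\cF$, and a $\cT$-component only lowers $\Psi$. In the notation of Lemma~\ref{lem:limit}, we thus have $\Psi(w_T)\le\Psi(w^\circ)+O(s_T)$.

The constants in \eqref{eq:p} and \eqref{eq:Psidescent} are now independent of $T$. The first inequality gives $p_t\le C(\theta^{t-T}/T+t^{-3/2})$, so $\sum_{t\ge T}tp_t^2=O(1/T)$. Summing the second shows that the profile satisfies
\[
\Psi(w)\le\Psi(w^\circ)+O(T^{-1/2})<-\bar q/(8\lambda)
\]
for $T$ large. By \eqref{eq:Psi}, $Y(w)\ne0$, and Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\section{Analytical Illustration}\label{sec:examples}

\subsection{The identity operator}

If $\cM$ is the identity, then $\lc=\ls=1$. For almost every initialization, Theorem~\ref{thm:main} gives
\[
\|U_tV_t^*-X_\star\|=t^{-\max\{1,1/\lambda\}+o(1)} .
\]
The coefficients $1/4$, $1/8$, $1/16$ and $1/80$ in front of the balancing term give the exponents $1$, $1$, $2$ and $10$. In all four cases the objective is of order $t^{-2}$, so its decay exponent does not reveal the difference. The exactly balanced trajectory of \cite{CZZ,CZ} shows that ``almost every'' cannot be replaced by ``every.''

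\subsection{Gaussian sensing}

Let $\cM$ have independent $\mathcal N(0,1/m)$ entries. Our t-RIP hypothesis holds with high probability once $m\ge Cr(n_1+n_2)n_3$ \cite{tRIP}. The value $\lambda=1$ lies in $[1-\delta,1+\delta]$, so t-RIP alone does not determine its side of the transition. Definition~\ref{def:weights} does. Put
\[
d_\star=\dim\cA=\sum_k\rho_k(n_1+n_2-\rho_k).
\]

\begin{proposition}
Suppose that $m>d_\star$ and $d_\star^2\ge128\,m(n_1+n_2)$. Then $\ls<1$ with probability at least $1-n_3\exp(-d_\star^2/(32m))$.
\end{proposition}

\begin{proof}
The restrictions of $\cM$ to $\cA$ and $\cA^\perp$ are independent. Conditionally on the first, $\sqrt m\,\Pi_0\cM$ acts on $\cA^\perp$ as a standard Gaussian matrix with $m-d_\star$ rows. By Gordon's inequality \cite{Gordon}, the expected maximum norm of the image of a set of unit vectors is at most $\sqrt{m-d_\star}$ plus the Gaussian width of the set.

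For unit rank-one tensors supported at a fixed frequency, the width is at most twice the expected operator norm of a real $n_1\times n_2$ standard Gaussian matrix. It is therefore at most $2(\sqrt{n_1}+\sqrt{n_2})\le d_\star/(4\sqrt m)$. Gaussian concentration with deviation $d_\star/(4\sqrt m)$ and a union bound over frequencies give, with the stated probability,
\[
\sqrt{m\ls}\le\sqrt{m-d_\star}+\frac{d_\star}{2\sqrt m}<\sqrt m .\qedhere
\]
\end{proof}

For example, let $m$ be a sufficiently large fixed multiple of $r(n_1+n_2)n_3$, and let the average slice rank be at least $r/2$. The proposition applies once $rn_3$ exceeds a constant. With high probability, the weight $1/8$ then gives an error of exact order $1/t$ from almost every initialization. On the same data, the weight $1/16$ gives an error of at most $t^{-2(1-\delta)+o(1)}$.

\section{Conclusion}\label{sec:conclusion}

When some Fourier slice is overparameterized, quartic flatness fixes the generic decay exponents of the balanced objective and of the factor error. The decay exponent of the reconstruction error depends instead on the balancing weight. Below the critical weight, each surplus direction is asymptotically carried by only one of the two factors, and the exponent is of order $1/\lambda$.

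Our results are asymptotic. They do not bound the time needed to enter the power-law regime, which depends on the initialization and on $\lambda$. Finite-time versions and noisy measurements remain to be studied.

\end{document}
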